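# Short Proofs of Two Controllability Criteria for Heterogeneous Multi-Agent Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao, Chen, Guan and Wang stated necessary and sufficient conditions under which two types of undirected heterogeneous networks are controllable for some fixed choice of feedback gains. This paper gives a short proof of each criterion, for arbitrary positive edge weights and any number of leaders. In the first type, the agents are integrators of a common order, and each derivative is exchanged over its own graph. The criterion is that the first-order graph is leader-follower connected and that some real linear combination of the Laplacians is controllable. Both directions are proved by multiplying all gains by one scalar. In the second type, the agents are single-input linear systems of possibly different dimensions. The criterion is that every agent is controllable and the graph is leader-follower connected. Sufficiency is proved by a count: a nonzero uncontrollable mode supported on $d$ agents would express $d$ gains through $d-1$ parameters. Two examples show that controllability of the associated first-order network does not identify suitable gains.

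**Keywords:** Heterogeneous networks; Controllability; Gain scaling; Algebraic independence.

## 1 Introduction

A multi-agent network (MAN) is controllable when inputs applied to its leaders can steer all of its agents. The question goes back to Tanner [2]. Ji et al. [3] identified leader-follower connectedness as a necessary condition, and Wang et al. [4] reduced networks of identical high-order agents on one graph to the first-order case. Zhao et al. [1] allowed either the graphs or the agents to differ. Their two main results, Theorems 1 and 2 of [1], are the subject of this paper.

Several other lines of work are close to the second result. Its gains enter the system matrix through rank-one terms, so it falls within the general theory of Corfmat and Morse [5] and Zhang and Zhou [6]. On that route, the main difficulty lies in the general criterion. When the edge weights are free, one can instead pass to a spanning tree and argue by induction [7, 8], but in [1] the weights are prescribed. For a fixed connected graph, Lindblad and Guerrero [9] and Jaming and Mayeli [10] used perturbation expansions to show that a generic diagonal potential gives eigenvectors without zero entries. This is an additive analogue of the case of first-order agents. For the first result, I know of no argument other than the one in [1].

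The arguments in [1] need additional steps. In the proof of the first theorem, controllability of a combination of Laplacians is inferred from a test at only one of its eigenvalues. The gains are also chosen to suit finitely many eigenvalues that themselves depend on the gains. The proof of the second theorem diagonalizes the Laplacian, treats repeated and distinct eigenvalues separately, passes from one leader to several, and reduces the network to a first-order one. The last reduction can produce unsuitable gains when the agents have different orders (Example 2).

The contribution of this paper is a complete and short proof of both theorems. The first proof uses one scalar parameter and the fact that a nonzero polynomial has finitely many roots. The second replaces the three lemmas of [1] by one count on the support of a null vector. Neither uses diagonalization, eigenvector expansions, induction on the graph, or a structural controllability theorem.

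The tools themselves are classical. The polynomial rank test belongs to Rosenbrock's theory [11], and polynomial matrices were applied to non-homogeneous agents in [12]. Treating parameters as algebraically independent numbers is standard in structural analysis [13], and is also done in [8, 9].

Section 2 collects the rank tests. Section 3 proves the two theorems, Section 4 gives the examples, and Section 5 concludes.

**Notations:** The letter $w$ denotes a complex row vector, and $e_i$ is the $i$-th unit column vector. "Full rank" always means full row rank. The spectral norm is $\|\cdot\|$. For a subfield $F\subset\mathbb C$, the field generated by $F$ and $t_1,\dots,t_d$ is $F(t_1,\dots,t_d)$.

## 2 Preliminaries

### 2.1 Graph theory

Graphs are undirected and have vertex set $\{1,\dots,n\}$. The weights $a_{ij}=a_{ji}$ are positive on edges and zero elsewhere. The Laplacian $L=(l_{ij})$ has entries $l_{ij}=-a_{ij}$ for $i\ne j$ and $l_{ii}=\sum_{j\neq i}a_{ij}$. There are $r$ leaders, and $B\in\mathbb R^{n\times r}$ has one column $e_i$ for each leader $i$. Thus $wB=0$ means that $w$ vanishes on the leaders.

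**Definition 1** ([1, 3]). A graph is *leader-follower connected* if each of its components contains a leader.

**Lemma 1.** *A graph is leader-follower connected if and only if $[L,B]$ has full rank.*

*Proof.* Since $wLw^*=\sum_{i<j}a_{ij}|w_i-w_j|^2$, the solutions of $wL=0$ are the vectors that are constant on each component. A nonzero such vector can vanish on all leaders exactly when some component has no leader. ∎

### 2.2 Model formulation

For $A\in\mathbb C^{N\times N}$ and $G\in\mathbb C^{N\times r}$, the pair $(A,G)$ is controllable if its Kalman matrix $[G,AG,\dots,A^{N-1}G]$ has full rank. By the PBH test [14], this holds if and only if $[\lambda I-A,G]$ has full rank for every $\lambda\in\mathbb C$.

**Definition 2.** A choice of real feedback gains is *good* if the resulting linear system is controllable. A network is *controllable* if it has good gains.

The gains are therefore fixed before the initial and target states are given. This is the sense in which controllability is used in the proofs of [1].

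Both networks below have the form

$$
P\!\left(\tfrac{d}{dt}\right)y=Bu_o,\qquad P(\lambda)=\operatorname{diag}(\lambda^{m_1},\dots,\lambda^{m_n})+M(\lambda), \tag{1}
$$

where the entries in column $j$ of $M(\lambda)$ are real polynomials of degree less than $m_j$. The state consists of the derivatives of each $y_j$ of orders $0,\dots,m_j-1$.

**Lemma 2.** *System (1) is controllable if and only if $[P(\lambda),B]$ has full rank for every $\lambda\in\mathbb C$.*

*Proof.* Write (1) as $\dot x=Ax+Gu_o$. The equation $(\lambda I-A)x=Gv$ says that the $j$-th block of $x$ has the form $(\eta_j,\lambda\eta_j,\dots,\lambda^{m_j-1}\eta_j)^T$ and that $P(\lambda)\eta=Bv$. Hence $[\lambda I-A,G]$ and $[P(\lambda),B]$ have kernels of the same dimension. Each has $r$ more columns than rows, so one has full rank exactly when the other does. Apply the PBH test. ∎

Two elementary facts will be used.

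* **(F1)** If a polynomial matrix in one variable has full rank at one point, then it has full rank at all but finitely many points of $\mathbb C$. Indeed, one of its maximal minors is a nonzero polynomial.
* **(F2)** Any $d$ elements of a field $F(t_1,\dots,t_{d-1})$ are algebraically dependent over $F$. That is, they satisfy a nonzero polynomial equation with coefficients in $F$ [15, Ch. VIII, §1].

## 3 Main results

### 3.1 Controllability of heterogeneous-topology MANs

Each agent is an integrator of order $m$. The $(l-1)$-th derivatives are exchanged over a graph $\mathbb G_l$ with Laplacian $L_l$ and are fed back with gain $k_l$. The network, which is equation (2) of [1], is

$$
\frac{d^my}{dt^m}+\sum_{l=1}^m k_lL_l\frac{d^{\,l-1}y}{dt^{\,l-1}}=Bu_o. \tag{2}
$$

For $k\in\mathbb R^m$, put $M_k(\lambda)=\sum_{l=1}^m k_l\lambda^{l-1}L_l$. By Lemma 2, for $s\in\mathbb R$ the scaled gains $sk$ are good if and only if

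$$
w\bigl(\lambda^mI+sM_k(\lambda)\bigr)=0,\qquad wB=0 \tag{3}
$$

has no solution with $\lambda\in\mathbb C$ and $w\neq0$.

**Theorem 1** ([1, Theorem 1]). *Network (2) is controllable if and only if $\mathbb G_1$ is leader-follower connected and $(\tilde L,B)$ is controllable for some real linear combination $\tilde L$ of $L_1,\dots,L_m$.*

*Proof.* **Sufficiency.** Write $\tilde L=M_k(1)$. By (F1), applied to the Kalman matrix as a function of $k_1$, we may assume $k_1\ne0$. By (F1) again, $(M_k(\lambda),B)$ is controllable for all $\lambda$ outside a finite set $E\subset\mathbb C$. Choose a real $s\ne0$ such that

$$
\det\bigl(\lambda^mI+sM_k(\lambda)\bigr)\neq0\qquad\text{for all }\lambda\in E\setminus\{0\}.
$$

This excludes only finitely many $s$, because each determinant is nonzero at $s=0$. Then (3) forces $w=0$ in every case:

* for $\lambda\notin E$, by the PBH test for $(M_k(\lambda),B)$;
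* for $\lambda\in E\setminus\{0\}$, by the choice of $s$;
* for $\lambda=0$, by Lemma 1, since $sM_k(0)=sk_1L_1$.

So the gains $sk$ are good.

**Necessity.** Let $k$ be good. Lemma 2 at $\lambda=0$ shows that $[M_k(0),B]=[k_1L_1,B]$ has full rank. Then so does $[L_1,B]$, and $\mathbb G_1$ is leader-follower connected.

The Kalman matrix of the network with gains $sk$ is polynomial in $s$ and has full rank at $s=1$. By (F1), there is an $s_0>0$ such that $sk$ is good whenever $|s|>s_0$. Fix a real $\lambda>0$ so large that

$$
[M_k(\lambda),B]\text{ has full rank}\qquad\text{and}\qquad \lambda^m>s_0\|M_k(\lambda)\|.
$$

The first condition can be met by (F1), and the second because $M_k$ has degree less than $m$.

Put $\tilde L=M_k(\lambda)$, and suppose that $(\tilde L,B)$ is not controllable. Then $w\tilde L=\mu w$ and $wB=0$ for some $w\ne0$. The eigenvalue $\mu$ is real because $\tilde L$ is real symmetric, and it is nonzero by the first condition. Thus (3) holds with $s=-\lambda^m/\mu$, so $sk$ is not good. But $|s|>s_0$ by the second condition, a contradiction. ∎

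**Remark 1.** If all gains are required to be nonzero, apply the first step of the sufficiency proof to each $k_l$ in turn.

The proof also supplies gains for the union-graph test of [1, Proposition 2].

**Corollary 1.** *If $\mathbb G_1$ is leader-follower connected and $(L_1+\dots+L_m,B)$ is controllable, then the gains $k_1=\dots=k_m=s$ are good for all but finitely many real $s$.*

*Proof.* Take $k=(1,\dots,1)$ in the proof of sufficiency. ∎

### 3.2 Controllability of heterogeneous-dynamic MANs

Now there is one graph, with Laplacian $L$, and the agents are

$$
\dot x_i=A_ix_i+b_iu_i,\qquad x_i\in\mathbb R^{m_i},\quad u_i\in\mathbb R,\quad i=1,\dots,n. \tag{4}
$$

If $(A_i,b_i)$ is controllable, there are companion coordinates $z_i=T_ix_i$. The entries of $z_i$ are a scalar $y_i$ and its first $m_i-1$ derivatives, and the $m_i$-th derivative of $y_i$ is $\alpha_i^Tz_i+u_i$. The protocol of [1] cancels the local term and couples the agents through gains $\beta_i\in\mathbb R^{m_i}$:

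$$
u_i=-\alpha_i^Tz_i+\sum_j a_{ij}\bigl(\beta_j^Tz_j-\beta_i^Tz_i\bigr)+(Bu_o)_i .
$$

The local term is written here in companion coordinates, as the compact form (7) of [1] requires; see also Remark 2. The closed loop is (1) with

$$
P(\lambda)=\operatorname{diag}(\lambda^{m_i})+L\operatorname{diag}\bigl(\rho_i(\lambda)\bigr),\qquad \rho_i(\lambda)=\sum_{h=1}^{m_i}\beta_{ih}\lambda^{h-1}. \tag{5}
$$

Let $F$ be the field generated over $\mathbb Q$ by the edge weights. Almost every $(k_1,\dots,k_n)\in\mathbb R^n$ is algebraically independent over $F$, because there are only countably many nonzero polynomials over $F$ and each vanishes on a null set. Algebraically independent numbers are, in particular, nonzero.

**Lemma 3.** *Suppose that the graph is leader-follower connected. Let $K=\operatorname{diag}(k_1,\dots,k_n)$, with the $k_i$ algebraically independent over $F$. Then $[\operatorname{diag}(\lambda^{m_i})+LK,\;B]$ has full rank for every $\lambda\in\mathbb C$.*

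*Proof.* For $\lambda=0$ this follows from Lemma 1, since $K$ is invertible. Let $\lambda\ne0$, and suppose that some $w\neq0$ satisfies $wB=0$ and

$$
\lambda^{m_i}w_i+k_i(wL)_i=0,\qquad i=1,\dots,n. \tag{6}
$$

The support $S=\{i:w_i\ne0\}$ contains no leader. Every component has a leader, so some edge joins a vertex $p\in S$ to a vertex $j\notin S$. Equation (6) at $j$ gives

$$
\sum_{i\in S}a_{ij}w_i=0,\qquad a_{pj}\neq0. \tag{7}
$$

Hence $S$ contains a second vertex $q\neq p$. Scale $w$ so that $w_q=1$, and consider the field

$$
F'=F\bigl(\lambda,\;w_i:i\in S\setminus\{p,q\}\bigr),
$$

which is generated over $F$ by $|S|-1$ elements. By (7) it contains $w_p$, so it contains every entry of $w$. For $i\in S$ we have $\lambda^{m_i}w_i\neq0$, so (6) gives $(wL)_i\ne0$ and

$$
k_i=-\frac{\lambda^{m_i}w_i}{(wL)_i}\in F'.
$$

Thus $F'$ contains $|S|$ elements that are algebraically independent over $F$, contrary to (F2). ∎

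**Theorem 2** ([1, Theorem 2]). *The network of agents (4) is controllable if and only if*

1. *every pair $(A_i,b_i)$ is controllable, and*
2. *the graph is leader-follower connected.*

*Proof.* **Sufficiency.** Take $\beta_i=(k_i,0,\dots,0)^T$, with real $k_i$ algebraically independent over $F$. Then $P(\lambda)=\operatorname{diag}(\lambda^{m_i})+LK$, and these gains are good by Lemmas 2 and 3.

**Necessity.** If $(A_i,b_i)$ is not controllable, then $x_i$, started at $0$, stays in a proper subspace for every signal $u_i$. No protocol can then make the network controllable. So condition 1 holds and (5) applies. For good gains, $[P(0),B]=[L\operatorname{diag}(\beta_{i1}),B]$ has full rank by Lemma 2. Then so does $[L,B]$, and Lemma 1 gives condition 2. ∎

The gains in this proof do not depend on the agents or on the leaders. This gives the following statement, which contains Lemmas 1 and 2 and Corollary 2 of [1].

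**Corollary 2.** *Fix the weighted graph. For almost every $k\in\mathbb R^n$, the gains $\beta_i=(k_i,0,\dots,0)^T$ are good simultaneously for all controllable agents (4) and all leader sets that meet every component. In particular, $(LK,B)$ is controllable for all such leader sets.*

*Proof.* Every $k$ that is algebraically independent over $F$ has the first property. For the second, take $m_1=\dots=m_n=1$. ∎

**Remark 2.** Exact cancellation of the local dynamics is not needed. Any other fixed local state feedback, including the term $-\alpha_i^Tx_i$ as printed in [1], replaces $\lambda^{m_i}$ in (5) by a monic polynomial $f_i(\lambda)$ of degree $m_i$. Adjoin the coefficients of the $f_i$ to $F$.

If no $f_i(\lambda)$ vanishes, the count in Lemma 3 is unchanged. Otherwise $\lambda$ is algebraic over $F$, so the numbers $1/k_i$ are algebraically independent over $F(\lambda)$. By Lemma 1, some maximal minor of $[\operatorname{diag}(h_if_i(\lambda))+L,\;B]$ is a polynomial in $h_1,\dots,h_n$ with nonzero constant term. It is therefore nonzero at $h_i=1/k_i$, which proves sufficiency. Necessity persists because an uncontrollable agent stays uncontrollable and a component without a leader receives no input.

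## 4 Examples

Both examples have three agents, edges $\{1,2\}$ and $\{1,3\}$, and the single leader $1$. A vector with $wB=0$ has the form $(0,w_2,w_3)$. By the PBH test, $(L,e_1)$ is controllable exactly when the two edge weights differ.

**Example 1.** In Network (2), take $m=2$. Give the two edges weights $2,3$ in $\mathbb G_1$ and weights $3,4$ in $\mathbb G_2$. The union graph has weights $5,7$, so $(L_1+L_2,e_1)$ is controllable. Put $a=2+3\lambda$ and $b=3+4\lambda$. For gains $k_1=k_2=s\neq0$, equations (3) are

$$
aw_2+bw_3=0,\qquad(\lambda^2+sa)w_2=0,\qquad(\lambda^2+sb)w_3=0.
$$

If $w_3=0\neq w_2$, then $a=\lambda=0$, which is impossible. The case $w_2=0\ne w_3$ is excluded in the same way. A nonzero solution therefore requires $a=b$, which gives $\lambda=-1$ and $s=1$. For these values, $w=(0,1,-1)$ is a solution.

So every nonzero $s$ gives good gains except $s=1$. The coefficients of a controllable combination $\tilde L$ need not be good gains until they are rescaled.

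**Example 2.** In (5), take edge weights $2,8$, orders $(m_1,m_2,m_3)=(1,1,3)$, and $\beta_i=(k_i,0,\dots,0)^T$ with all $k_i\ne0$. Equations (6) become

$$
2w_2+8w_3=0,\qquad(\lambda+2k_2)w_2=0,\qquad(\lambda^3+8k_3)w_3=0.
$$

These gains are good exactly when $k_3\neq k_2^3$. In particular, $K=I$ is not good, although $(LK,e_1)$ is controllable.

Thus controllability of $(LK,B)$ does not transfer to agents of different orders, as is assumed in the proof of Lemma 3 of [1]. The example also shows that Corollary 3 of [1], which allows any common nonzero gain when $(L,B)$ is controllable, fails as stated. Theorem 2 is unaffected.

## 5 Conclusions

Both main criteria of [1] have short direct proofs from the polynomial form of the PBH test, for undirected weighted graphs and any number of leaders. In each model, the rank condition at $\lambda=0$ accounts for leader-follower connectedness. For heterogeneous topologies, the nonzero modes are handled by a common scaling of the gains. For heterogeneous dynamics, an edge leaving the support of an uncontrollable mode forces an algebraic relation among the gains, and almost every choice of gains satisfies no such relation.
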